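# ASYMPTOTIC NORMALITY AND LIMIT LAWS FOR THE $L_1$ ERROR OF UNIVERSALLY CONSISTENT DELTA ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L_1$ error of delta estimators of a Radon-Nikodym derivative, centered at its mean and multiplied by $\sqrt n$. Suppose that the reference measure has no atoms and that the generalized kernels are nonnegative or concentrate near the diagonal. Then universal $L_1$ consistency in mean implies by itself that this quantity is asymptotically normal, possibly with vanishing variance, at every density. For universally consistent estimators with arbitrary signed kernels, we determine all the possible limit laws and give a necessary and sufficient condition for asymptotic normality.

*Key words and phrases:* Delta estimators, universal consistency, $L_1$ error, central limit problem.

## 1. Introduction

Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R^d$, and let $X,X_1,X_2,\dots$ be independent observations from a law $P$ with density $f=dP/d\mu$. A *delta estimator* of $f$ has the form
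$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i),$$
where the generalized kernels $K_n$ are nonrandom measurable real functions. The smoothing parameter is absorbed in the index $n$. This class goes back to Whittle (1958), and includes histograms and kernel, singular integral and orthogonal series estimators. We write $\|\cdot\|$ for the norm of $L_1(\mu)$.

DEFINITION 1.1. *Universal consistency.* The estimator is universally consistent if $E\|\widehat f_n-f\|\to0$ for every density $f$ with respect to $\mu$.

Vidal-Sanz and Delgado (2004) studied sufficient conditions for universal consistency in this generality. Following Devroye (1991), they passed from weak to strong convergence with McDiarmid's inequality. For kernels bounded in $L_1$, this inequality shows that the error stays within $O_P(n^{-1/2})$ of its mean, but it does not give the law of the fluctuation.

Devroye and Györfi (1985) asked for the asymptotic distribution of the $L_1$ error, and the question has been studied one estimator at a time. For kernel estimators, Csörgő and Horváth (1988) and Horváth (1991) obtained normal limits under regularity conditions. Beirlant and Mason (1995) developed a Poissonization method for such problems. Histograms were treated by Beirlant *et al.* (1994) and Berlinet *et al.* (1995). Mason (see Eggermont and LaRiccia (2001), Th. 8.9) proved that the variation term $\|\widehat f_n-E\widehat f_n\|$ is asymptotically normal at every density on the line, for a bounded kernel with compact support and bandwidths $h_n\to0$ with $nh_n^2\to\infty$. Giné *et al.* (2003) gave a functional version and Zaitsev (2003) gave rates. The methods of these papers do not apply to a general delta estimator, which may have infinite variance, non-normal pointwise limits and dependence between distant points.

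Our aim is to answer the question, at the scale $n^{-1/2}$, for all universally consistent delta estimators. Let $g_n\in L_1(\mu)$ be arbitrary nonrandom functions, and put
$$e_n=\sqrt n\,(\widehat f_n-g_n),\qquad W_n=\|e_n\|-E\|e_n\|,\qquad \sigma_n^2=\operatorname{Var}W_n .$$
The choice $g_n=f$ gives the error, bias included, and $g_n=E\widehat f_n$ gives the variation term. Let $Z$ be standard normal, with density $\varphi$.

DEFINITION 1.2. *Asymptotic normality.* $W_n$ is asymptotically normal if $EF(W_n)-EF(\sigma_nZ)\to0$ for every bounded continuous $F$. We allow $\sigma_n\to0$, and count point masses as normal laws.

Section 2 shows that, for nonnegative or local kernels and $\mu$ without atoms, universal consistency implies asymptotic normality at every density. Section 3 describes all the limit laws for arbitrary kernels and characterizes the normal case. Section 4 has some final remarks, and Section 5 contains the proofs.

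## 2. Universal asymptotic normality

Write $Ph=\int h\,dP$, and define
$$\alpha_n(h)(x)=\int K_n(x,z)h(z)\mu(dz),\qquad \nu_n(x)=E|K_n(x,X)|.$$
The measure $\nu_n(x)\mu(dx)$ is also denoted by $\nu_n$. We use two conditions on the estimator at a given $P$.

A.1. *There is an $M\in(0,\infty)$ such that $\|K_n(\cdot,z)\|\le M$ for $P$-almost all $z$ and all $n$.*

A.2. $E\|\widehat f_n-E\widehat f_n\|\to0$.

The following consequence of the Banach-Steinhaus theorem is close to the necessity part of Theorem 2.1 in Vidal-Sanz and Delgado (2004).

PROPOSITION 2.1. *Let $\widehat f_n$ be universally consistent. After discarding finitely many $n$, conditions* A.1 *and* A.2 *hold for every $P\ll\mu$, with the same $M$. Moreover, $\|\alpha_n(h)-h\|\to0$ for all $h\in L_1(\mu)$.*

Our basic tool is a finite sample inequality. It says that the $L_1$ error is nearly normal unless the pointwise error is of parametric size on a set of appreciable $\nu_n$-measure.

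THEOREM 2.1. *Normal approximation. Assume* A.1*, and for $L>0$ let*
$$\delta_n(L)=\int\Pr\{|e_n(x)|\le L\nu_n(x)\}\,\nu_n(dx).$$
*Then, for every $F\in C^3(\mathbb R)$ with bounded second and third derivatives,*
$$|EF(W_n)-EF(\sigma_nZ)|\le10M^2\|F''\|_\infty\Big(\frac{\delta_n(L)}M+\frac1L\Big)^{1/2}+\frac{M^3\|F'''\|_\infty}{\sqrt n}.$$

When $\mu$ has no atoms, consistency at the other densities rules out parametric accuracy at $f$, except on a set of small probability. This leads to the first main result.

THEOREM 2.2. *Consistency implies normality. Suppose that $\mu$ has no atoms and that $\widehat f_n$ is universally consistent. Let $f$ be any density and $\{g_n\}$ any sequence in $L_1(\mu)$. Then $W_n$ is asymptotically normal under either of the following conditions:*

(i) *$K_n\ge0$ for all $n$;*

(ii) *$\displaystyle\iint_{|x-z|>\varepsilon}|K_n(x,z)|\,\mu(dx)P(dz)\to0$ for every $\varepsilon>0$.*

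*Without* (i) *or* (ii)*, there are still nonrandom sets $E_n$ with $P(E_n)\to0$ such that $\int_{E_n^c}(|e_n|-E|e_n|)\,d\mu$ is asymptotically normal.*

*Example* 1. Condition (i) covers histograms on arbitrary partitions, frequency polygons, and Fejér, Bernstein polynomial, beta kernel and gamma kernel estimators. Condition (ii) covers kernel estimators with any integrable kernel and bandwidth matrices tending to zero. It also covers linear wavelet estimators with a bounded, compactly supported scaling function and resolution tending to infinity. In each case, every smoothing sequence that gives universal consistency gives asymptotic normality at all densities.

The variance can be computed under a pointwise Lindeberg condition. Let $s_n^2(x)=\operatorname{Var}K_n(x,X)$. On $\Omega_n=\{0<s_n<\infty\}$, define
$$C_n(x,y)=\operatorname{Cov}(K_n(x,X),K_n(y,X)),\qquad b_n=Ee_n,\qquad\beta_n=b_n/s_n,$$
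$$\lambda_n(x)=1\wedge E\Big[\frac{K_n(x,X)^2}{s_n(x)^2}\Big(1\wedge\frac{|K_n(x,X)|}{s_n(x)\sqrt n}\Big)\Big].$$
Set $\lambda_n=1$ outside $\Omega_n$. Let $\xi_n$ be a centered Gaussian process with covariance $C_n$.

PROPOSITION 2.2. *If* A.1 *holds and $\int\lambda_n\,d\nu_n\to0$, then*
$$\begin{aligned}\sigma_n^2&=\iint_{\Omega_n^2}\operatorname{Cov}\big(|b_n(x)+\xi_n(x)|,|b_n(y)+\xi_n(y)|\big)\mu(dx)\mu(dy)+o(1)\\&\ge2\iint_{\Omega_n^2}\varphi(\beta_n(x))\varphi(\beta_n(y))\frac{C_n(x,y)^2}{s_n(x)s_n(y)}\mu(dx)\mu(dy)+o(1).\end{aligned}$$

*Example* 2. *Histogram.* Let $\mu$ have no atoms, and consider any universally consistent histogram. Let $p_n(x)$ be the probability of the cell containing $x$. By (5.8) below, $\min(1/p_n,np_n)\to\infty$ in $P$-measure. Since $\lambda_n\le(1-p_n)^{-3/2}(np_n)^{-1/2}$ and $\|\nu_n-f\|\to0$, Proposition 2.2 applies. The pairs $x,y$ lying in a common cell give
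$$\sigma_n^2\ge2\int\varphi(\beta_n)^2\,dP+o(1).$$
Hence $W_n/\sigma_n$ converges in law to $Z$ whenever the standardized bias $\beta_n$ is uniformly bounded on sets whose probabilities stay away from zero. This always holds for the variation term.

## 3. Limit laws for arbitrary kernels

Signed kernels can produce other limits. To describe them, put
$$\Delta(y,s)=|y+s|-|y|,\qquad\Delta(\pm\infty,s)=\pm s.$$
This function is continuous on $[-\infty,\infty]\times\mathbb R$, and it is convex and 1-Lipschitz in $s$. Let $\mathbb B$ be a Brownian bridge on $[0,1]$.

DEFINITION 3.1. *Gaussian model.* A Gaussian model is a pair of measurable functions $a:[0,1]\to[-\infty,\infty]$ and $\Lambda:[0,1]^2\to\mathbb R$ such that
$$\operatorname*{ess\,sup}_z\int_0^1|\Lambda(u,z)|\,du<\infty,\qquad\int_0^1\Lambda(u,z)^2dz<\infty\quad\text{for a.e. }u.$$
With $G(u)=\int\Lambda(u,z)\,d\mathbb B(z)$, we define
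$$W(a,\Lambda)=\int_0^1\big\{\Delta(a(u),G(u))-E\Delta(a(u),G(u))\big\}\,du.\tag{3.1}$$
The integral is the mean square limit, as $R\to\infty$, of the integrals over $U_R=\{u:\int\Lambda(u,z)^2dz\le R\}$. The model is *linear* if $\operatorname{Var}G(u)=0$ for almost every $u$ with $|a(u)|<\infty$.

Existence of the limit is checked in Subsection 5.2. One can read (3.1) as the centered $L_1$ norm of $a+G$, although the norm itself may be infinite. A centered integral of this type appears in the work of del Barrio *et al.* (1999) on the Wasserstein distance.

PROPOSITION 3.1. *$W(a,\Lambda)$ is normal if and only if the model is linear.*

THEOREM 3.1. *The class of limit laws.*

(i) *Under* A.1 *and* A.2*, every subsequence of $\{W_n\}$ has a further subsequence that converges in law to $W(a,\Lambda)$ for some Gaussian model.*

(ii) *For every Gaussian model there is a universally consistent delta estimator on $\mathbb R$, with $\mu$ the Lebesgue measure, such that $W_n$ converges in law to $W(a,\Lambda)$ when $g_n=f=I_{[0,1)}$.*

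*Thus the laws* (3.1) *are exactly the limit laws of $\sqrt n(\|\widehat f_n-f\|-E\|\widehat f_n-f\|)$ that arise from universally consistent delta estimators.*

The normal case can be recognized without finding the limit. Replacing $f$ by $f(1+h/\sqrt n)$ shifts the mean of $e_n$ by $\alpha_n(fh)$, with $g_n$ held fixed. We compare this shift with the pointwise error through
$$\kappa_n(h)=E\int\big(|\alpha_n(fh)|-|e_n|\big)_+\,d\mu,\qquad\kappa_n=\sup\{\kappa_n(h):|h|\le1,\ Ph=0\}.$$

THEOREM 3.2. *Criterion for normality. Assume* A.1 *and* A.2*, as holds for any universally consistent estimator. Then $W_n$ is asymptotically normal if and only if $\kappa_n\to0$.*

Theorems 3.1(i) and 3.2 allow $\mu$ to have atoms. The criterion also gives normality for kernels that need not satisfy either condition of Theorem 2.2.

COROLLARY 3.1. *Let $\mu$ be finite and without atoms, and let $\widehat f_n$ be universally consistent. Suppose that the operators $\alpha_n$ are uniformly bounded on $L_p(\mu)$ for some $p\in(1,\infty]$, or that the kernels are symmetric. Then $W_n$ is asymptotically normal at every density that is positive $\mu$-almost everywhere.*

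*Example* 3. *Orthogonal series.* Orthogonal series estimators have symmetric kernels, so Corollary 3.1 applies to them. The positivity of $f$ cannot be omitted. Let $\mu$ be the Lebesgue measure on $[0,2)$, and let $H_n$ be the histogram kernel with cells $[j/q_n,(j+1)/q_n)$, where $q_n=\lceil\sqrt n\rceil$. Let $r_n$ equal $1$ on the left half of each cell and $-1$ on the right half. Then
$$K_n(x,z)=H_n(x,z)+\tfrac12r_n(x)r_n(z)$$
is an orthogonal projection kernel. The estimator is universally consistent, because the histogram is (Devroye and Györfi (1985)) and $\int fr_n\,d\mu\to0$ for every $f$. Take $g_n=f=I_{[0,1)}$ and $h=r_n$. Integration over $[1,2)$ gives $\liminf\kappa_n\ge\frac12E(1-|Z|)_+>0$. Hence the error is not asymptotically normal at this density.

## 4. Final remarks

For nonnegative or local kernels and a reference measure without atoms, any proof of universal consistency is also a proof of asymptotic normality. No smoothness or tail condition on $f$ is needed, and no further restriction on the smoothing sequence. For general kernels and such a measure, any departure from normality is produced on a set of vanishing probability.

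The results concern the $L_1$ norm, nonrandom smoothing and centering at the exact mean. They are statements at the scale $n^{-1/2}$. The case $\sigma_n\to0$ does occur, as Theorem 3.1(ii) with $\Lambda=0$ shows, and then we make no claim about $W_n/\sigma_n$. We do not claim that the rate in Theorem 2.1 is optimal.

## 5. Proofs

We use the Efron-Stein and McDiarmid inequalities; see Boucheron *et al.* (2013). Let $W_n(B)=\int_B(|e_n|-E|e_n|)\,d\mu$. Under A.1 we have $\nu_n(\mathbb R^d)\le M$, and the first inequality gives
$$\operatorname{Var}W_n(B)\le E\Big(\int_B|K_n(x,X)|\mu(dx)\Big)^2\le M\nu_n(B).\tag{5.1}$$
The second shows that the $W_n(B)$ are uniformly sub-Gaussian. Hence they are tight and their squares are uniformly integrable. Asymptotic normality is therefore equivalent to the normality of every subsequential limit law.

Put $\mathbb G_n(h)=n^{-1/2}\sum_i(h(X_i)-Ph)$. Where $\nu_n(x)>0$, define
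$$k_x=\frac{K_n(x,\cdot)}{\nu_n(x)},\qquad Y_n(x)=\frac{e_n(x)}{\nu_n(x)},\qquad v_n(x)=P(k_x^2\wedge n),$$
and set these equal to zero elsewhere. The dependence of $k_x$ on $n$ is suppressed. We have
$$P|k_x|=1\quad\text{a.e. }[\nu_n],\qquad\int|k_x(z)|\,\nu_n(dx)\le M\quad\text{a.e. }[P].\tag{5.2}$$

Finally, let $\Gamma(\beta,\beta',\rho)=E[\operatorname{sgn}(\beta+Z)\operatorname{sgn}(\beta'+Z')]$, where $(Z,Z')$ is a standard normal pair with correlation $\rho$. This function is continuous on $[-\infty,\infty]^2\times[-1,1]$. For a centered Gaussian pair $(G,G')$ with standard deviations $s,s'>0$ and correlation $\rho$, Gaussian interpolation (Price (1958)) gives
$$\operatorname{Cov}(\Delta(a,G),\Delta(a',G'))=\operatorname{Cov}(G,G')\int_0^1\Gamma(a/s,a'/s',t\rho)\,dt.\tag{5.3}$$
In particular, the left side is at most $|\operatorname{Cov}(G,G')|$ in absolute value.

### 5.1 *Proofs of Section* 2

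PROOF OF PROPOSITION 2.1. Let $M_n$ be the $\mu$-essential supremum of $\|K_n(\cdot,z)\|$. If a sum $S$ of i.i.d. real variables $\eta_1,\dots,\eta_n$ is integrable, so is $\eta_1$, and Jensen's inequality gives $E|\eta_1|\le2E|S|$. Thus $E\|K_n(\cdot,X)\|\le2nE\|\widehat f_n\|$.

If $M_n=\infty$, some density makes the left side infinite. If this happened for infinitely many $n$, a mixture of those densities would contradict consistency. So $M_n<\infty$ for large $n$. Since $L_1(\mu)$ is separable, testing against a countable norming set shows that $M_n$ is the operator norm of $\alpha_n$ on $L_1(\mu)$.

For densities, $\|\alpha_n(f)-f\|\le E\|\widehat f_n-f\|\to0$, and the convergence extends to $L_1(\mu)$ by linearity. The Banach-Steinhaus theorem gives A.1, and the triangle inequality gives A.2. ∎

PROOF OF THEOREM 2.1. The argument is valid when $x$ ranges over any $\sigma$-finite measure space. By scaling we take $M=1$, and we drop the index $n$. Put $S=n(\widehat f_n-g_n)$ and $p(x)=\Pr\{|S(x)|\le L\sqrt n\,\nu(x)\}$, so that $\delta=\int p\,d\nu$.

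*Step* 1: *Martingale reduction.* This step is the classical Lindeberg argument. For $T\in L_1(\mu)$ let $d_T(z)=\|T+K(\cdot,z)\|-\|T\|$, so that $|d_T|\le1$. Fix $i$, and put $T=S-K(\cdot,X_i)$ and $\mathcal F_i=\sigma(X_1,\dots,X_i)$. The $i$th martingale difference of $\|S\|$ is
$$D_i=\bar d(X_i)-P\bar d,\qquad\bar d(z)=E[d_T(z)\mid\mathcal F_{i-1}].$$
Thus $|D_i|\le2$ and $V_i:=E[D_i^2\mid\mathcal F_{i-1}]\le1$. Replace $D_n,\dots,D_1$ successively by independent normal variables with the same variances. Taylor's formula yields
$$|EF(W)-EF(\sigma Z)|\le\frac{\|F''\|_\infty}{2n}\sum_iE|V_i-EV_i|+\frac{\|F'''\|_\infty}{\sqrt n}.$$

Obtain $T'$ from $T$ by replacing $X_{i+1},\dots,X_n$ with independent copies. For a coupling $R$ of $P$ with itself, let
$$A_R=\int d_T(z)\,d_{T'}(z')\,R(dz,dz').$$
Given $\mathcal F_{i-1}$, the functions $T$ and $T'$ are i.i.d. Hence, with the diagonal and product couplings,
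$$V_i=E[A_{\rm diag}-A_{\rm prod}\mid\mathcal F_{i-1}].\tag{5.4}$$
It suffices to prove that $\operatorname{Var}A_R\le88(\delta+1/L)$.

*Step* 2: *An integral of bounded variables.* Let $\psi(t,k)=\int_0^1\operatorname{sgn}(t+uk)\,du$, so that $|t+k|-|t|=k\psi(t,k)$. For $t\ne0$,
$$|\psi(t+r,k)-\psi(t,k)|\le2|r|/|t|.\tag{5.5}$$
This is trivial if $|r|\ge|t|$. Otherwise, the two signs differ only on a subinterval of $[0,1]$ whose endpoints have ratio at least $1-|r|/|t|$. Its length is at most $|r|/|t|$.

With $\omega=(x,y,z,z')$ we have $A_R=\int U_\omega\,\Theta(d\omega)$, where
$$U_\omega=\psi(T(x),K(x,z))\,\psi(T'(y),K(y,z')),$$
$$\Theta(d\omega)=K(x,z)K(y,z')\,\mu(dx)\mu(dy)R(dz,dz').$$
Here $|U_\omega|\le1$. The measure $|\Theta|$ has mass at most one, and its marginals in $x$ and $y$ are dominated by $\nu$. Set $w_\omega=|k_x|+|k_y|$ and $c(\omega,\tilde\omega)=P(w_\omega w_{\tilde\omega})$. By (5.2), $\int w_\omega\,|\Theta|(d\omega)\le2$ a.e. $[P]$. Therefore
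$$\iint c\;d|\Theta|\,d|\Theta|\le4.\tag{5.6}$$

*Step* 3: *Decoupling.* Fix $\omega$ and $\tilde\omega$ with $c=c(\omega,\tilde\omega)<\infty$, and let $D=\{w_\omega\ge w_{\tilde\omega}\}$. Then
$$P(w_\omega^2I_{D^c})\le c,\qquad P(w_{\tilde\omega}^2I_D)\le c.$$
We approximate $U_\omega$ using only observations in $D$, and $U_{\tilde\omega}$ using only observations in $D^c$.

The pair $(T,T')$ is built from three independent blocks of observations, of sizes $i-1$, $n-i$ and $n-i$. Extend each block to an infinite i.i.d. sequence, and replace its size by an independent Poisson variable with that mean. This changes $T(x)$ by at most $\sqrt{2n}\,\nu(x)$ in mean absolute value. Next replace the sum over the Poisson points in $D^c$ by its expectation, and call the result $T^\circ(x)$. The replaced sum has variance at most $nc\,\nu(x)^2$. Since $E|S(x)-T(x)|=\nu(x)$,
$$E|S(x)-T(x)|+E|S(x)-T^\circ(x)|\le(2+\sqrt2+\sqrt c)\sqrt n\,\nu(x).$$
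Apply (5.5) twice, with $t=S(x)$, on the event $|S(x)|>L\sqrt n\,\nu(x)$. For every $k$ we get
$$E|\psi(T(x),k)-\psi(T^\circ(x),k)|\le2p(x)+(7+2\sqrt c)/L.$$
The same argument applies to $T'(y)$, because $T'+K(\cdot,X_i)$ has the law of $S$. We obtain a variable $U^\circ_\omega$, bounded by one and depending only on the three Poisson processes restricted to $D$, with
$$E|U_\omega-U_\omega^\circ|\le2p(x)+2p(y)+(14+4\sqrt c)/L.$$

Exchanging $D$ and $D^c$ gives $U^\circ_{\tilde\omega}$ with the analogous bound. These two approximations are independent. Hence
$$\begin{aligned}|\operatorname{Cov}(U_\omega,U_{\tilde\omega})|&\le2E|U_\omega-U^\circ_\omega|+2E|U_{\tilde\omega}-U^\circ_{\tilde\omega}|\\&\le4\{p(x)+p(y)+p(\tilde x)+p(\tilde y)\}+(56+16\sqrt c)/L.\end{aligned}$$
Integrating and using (5.6), we find $\operatorname{Var}A_R\le16\delta+88/L$. ∎

PROOF OF THEOREM 2.2. We start with a lemma that treats separately the points where $v_n$ is large and those where it is bounded.

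LEMMA 5.1. *Assume* A.1*. There is an absolute constant $C$ such that*
$$\Pr\{|Y_n(x)|\le L\}\le C(1+L)\,v_n(x)^{-1/2}.\tag{5.7}$$
*If* A.2 *also holds, then for all $R,L>0$,*
$$\limsup_n\int_{\{v_n\le R\}}P\big(|k_x|I_{\{|k_x|>L\}}\big)\,\nu_n(dx)\le MR/L.$$

PROOF. Esseen (1968) proved that, for independent real variables $\eta_i$ with symmetrizations $\tilde\eta_i$, the probability that $\sum\eta_i$ lies in a given unit interval is at most $C(\sum E[\tilde\eta_i^2\wedge1])^{-1/2}$.

Let $\tilde k_i=k_x(X_i)-k_x(X_i')$, with $X_i'$ independent copies of $X_i$. By (5.2), $|k_x(X_i')|\le2$ with probability at least $1/2$. On that event, $|k_x(X_i)|\ge4$ implies $|\tilde k_i|\ge|k_x(X_i)|/2$. Thus $E[\tilde k_1^2\wedge n]\ge(v_n(x)-16)/8$. Taking $\eta_i=k_x(X_i)/\sqrt n$ proves (5.7) when $v_n(x)\ge32$. The other case follows by enlarging $C$.

Now fix $\varepsilon>0$ and let $\varepsilon n\ge4$. We have $\Pr\{|\tilde k_1|>\varepsilon n\}\le2/(\varepsilon n)$. Use symmetry, and then restrict to the event that exactly one $|\tilde k_i|$ exceeds $\varepsilon n$:
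$$\begin{aligned}E\Big|\sum_i\tilde k_i\Big|\ge E\max_i|\tilde k_i|&\ge ne^{-4/\varepsilon}E\big[|\tilde k_1|I_{\{|\tilde k_1|>\varepsilon n\}}\big]\\&\ge\tfrac14ne^{-4/\varepsilon}P\big(|k_x|I_{\{|k_x|>2\varepsilon n\}}\big).\end{aligned}$$
Integration gives
$$\int P\big(|k_x|I_{\{|k_x|>2\varepsilon n\}}\big)\,\nu_n(dx)\le8e^{4/\varepsilon}E\|\widehat f_n-E\widehat f_n\|\to0.$$
For $L<|k|\le2\varepsilon n$ we have $|k|\le(k^2\wedge n)(1/L+2\varepsilon)$. The limit superior is therefore at most $MR(1/L+2\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

We now show that universal consistency forces
$$P\{x:v_n(x)\le R\}\to0\qquad\text{for every }R.\tag{5.8}$$
Since $P$ has no atoms, for each $N$ there are functions $h_1,\dots,h_N$ with values $\pm1$ that are orthonormal in $L_2(P)$. By Proposition 2.1, $|\alpha_n(fh_j)|\to f$ in $L_1(\mu)$. Hence
$$P\{v_n\le R\}=\frac1N\sum_{j=1}^N\int_{\{v_n\le R\}}|P(k_xh_j)|\,\nu_n(dx)+o(1).$$
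Truncate $k_x$ at level $L$. Apply Bessel's inequality to the bounded part and Lemma 5.1 to the rest. The limit superior is at most $ML/\sqrt N+MR/L$. Letting $N\to\infty$ and then $L\to\infty$ proves (5.8).

Choose $R_n\to\infty$ so slowly that $E_n=\{v_n\le R_n\}$ satisfies $P(E_n)\to0$. By (5.7) and Theorem 2.1, with $x$ restricted to $E_n^c$, $W_n(E_n^c)$ is asymptotically normal. This is the last assertion.

For the first assertion it suffices to show that $\nu_n\{v_n\le R\}\to0$ for each $R$, since (5.7) then gives $\delta_n(L)\to0$ for each $L$. Under (i), $\nu_n=\alpha_n(f)\to f$ in $L_1(\mu)$, and (5.8) applies. Under (ii), use $P|k_x|=1$ and split the integral according to whether $|k_x(z)|>L$ and whether $|x-z|>\varepsilon$. This gives
$$\limsup_n\nu_n\{v_n\le R\}\le MR/L+ML\sup_xP\{z:|x-z|\le\varepsilon\}.$$
The supremum tends to zero with $\varepsilon$, because $P$ is tight and has no atoms. Let $\varepsilon\to0$ and then $L\to\infty$. ∎

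PROOF OF PROPOSITION 2.2. We have $\int_{\Omega_n}|C_n(x,y)|\mu(dy)\le2M\nu_n(x)$. By (5.1) and (5.3), removing sets of vanishing $\nu_n$-measure changes both sides of the asserted equality by $o(1)$. To prove it, we may thus assume $\sup_x\lambda_n(x)\to0$.

Write $K=K_n(x,X)$ and omit $n$ and $x$ from $s_n$, $\lambda_n$ and $\nu_n$. From $s^2\le EK^2\le\lambda s^2+s\sqrt n\,\nu$ we get $s\le2\sqrt n\,\nu$ for large $n$. Hence, for $0<\varepsilon\le1$,
$$E\big[|K|I_{\{|K|>\varepsilon s\sqrt n\}}\big]\le\frac{\lambda s}{\varepsilon^2\sqrt n}\le\frac{2\lambda\nu}{\varepsilon^2}.\tag{5.9}$$
The first inequality shows that $E|K|/(s\sqrt n)\to0$ uniformly in $x$. So the centered variables $(K-EK)/(s\sqrt n)$ satisfy Lindeberg's condition uniformly in $x$.

Take expectations in (5.4), and replace each factor $\psi(t,k)$ by $\operatorname{sgn}t$. The two differ only if $|t|\le|k|$. The central limit theorem gives $\Pr\{|T(x)|\le\varepsilon s\sqrt n\}\le\varepsilon+o(1)$ uniformly. Together with (5.9), this shows that
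$$EV_i=\iint C_n(x,y)\,E[\operatorname{sgn}T(x)\operatorname{sgn}T'(y)]\,\mu(dx)\mu(dy)+o(1),$$
uniformly in $i$.

Let $\rho_n=C_n(x,y)/(s_n(x)s_n(y))$. The correlation of $T(x)$ and $T'(y)$ is $\rho_n(i-1)/(n-1)$. The last expectation therefore equals $\Gamma(\beta_n(x),\beta_n(y),t\rho_n)+o(1)$, uniformly in $x$, $y$, $i$ and $t\in[(i-1)/n,i/n]$. Indeed, along any subsequence on which the three arguments of $\Gamma$ converge, this is the bivariate Lindeberg theorem. Since $\sigma_n^2=n^{-1}\sum_iEV_i$, (5.3) gives the equality.

For the inequality, expand $|\beta+Z|$ in orthonormal Hermite polynomials, with coefficients $c_j(\beta)$. The covariance becomes
$$s_n(x)s_n(y)\sum_{j\ge1}c_j(\beta_n(x))\,c_j(\beta_n(y))\,\rho_n^j,$$
and the absolute values of the terms add up to at most $|C_n(x,y)|$. Each term is an integrable nonnegative definite kernel, so its integral is nonnegative. Keep the term $j=2$, for which $c_2(\beta)=\sqrt2\,\varphi(\beta)$. ∎

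### 5.2 *Proofs of Section* 3

Let $M'$ be the essential supremum in Definition 3.1. By (5.3), the integral (3.1) over a set $U\subset U_R$ has variance at most $2M'\int_U\int|\Lambda|\,dz\,du$. Since $\Lambda$ is integrable, the mean square limit exists.

We also need a conditioning formula. Let $\zeta$ be a finite centered vector, jointly Gaussian with $G$, such that $E[G(u)\mid\zeta]=\langle\zeta,c(u)\rangle$ with $c$ integrable. Then $G-\langle\zeta,c\rangle$ is independent of $\zeta$. Use the identity $\Delta(y,s+s')=\Delta(y,s)+\Delta(y+s,s')$ on $U_R$, and let $R\to\infty$. We obtain
$$\begin{aligned}&E[W(a,\Lambda)\mid\zeta]=w(\zeta)-Ew(\zeta),\\&w(t)=\int E\Delta\big(a(u)+G(u)-\langle\zeta,c(u)\rangle,\ \langle t,c(u)\rangle\big)\,du.\end{aligned}\tag{5.10}$$
The function $w$ is convex and Lipschitz. These facts remain valid when $u$ ranges over a finite measure space and $z$ over a probability space.

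PROOF OF PROPOSITION 3.1. For a linear model, $W=W(a,\Lambda)$ lies in the closed linear span of $\mathbb B$, so it is normal.

Conversely, let $W$ be normal with variance $\tau^2$. Let $\zeta_1,\zeta_2,\dots$ be the integrals of the nonconstant Haar functions against $d\mathbb B$. They are independent standard normal variables that generate $\mathbb B$. The Haar functions are bounded, so (5.10) applies to $\zeta=(\zeta_1,\dots,\zeta_q)$. Write $W^{(q)}=E[W\mid\zeta]=w(\zeta)-Ew(\zeta)$.

If $b$ is a subgradient of $w$ at some point, then $W^{(q)}\ge b_0+\langle b,\zeta\rangle$ for a constant $b_0$. By Jensen's inequality, for all $s>0$,
$$e^{sb_0+s^2|b|^2/2}\le Ee^{sW^{(q)}}\le e^{s^2\tau^2/2}.$$
Hence $|\nabla w|\le\tau$ almost everywhere. Let $\ell_q$ be the projection of $W^{(q)}$ on the linear span of $\zeta$. The Hermite expansion of $w$ gives
$$\operatorname{Var}W^{(q)}+E(W^{(q)}-\ell_q)^2\le E|\nabla w(\zeta)|^2\le\tau^2.$$
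Since $W^{(q)}\to W$ in mean square, it follows that $W$ lies in the closed linear span of the $\zeta_j$. So $w$ is affine for every $q$, and by dominated convergence,
$$0=\lim_{s\to\infty}\frac{w(st)+w(-st)}s=2\int_{\{|a|<\infty\}}|\langle t,c(u)\rangle|\,du.$$
As $q$ and $t$ are arbitrary, the model is linear. ∎

PROOF OF THEOREM 3.1. *Part* (i). We pass to subsequences without changing the notation. For later use, fix also arbitrary measurable functions $h_n$ with $|h_n|\le1$.

*Step* 1: *Splitting the domain.* We may assume that $\nu_n\{v_n\le R\}\to\theta(R)$ for each integer $R$. Let $\theta=\lim_R\theta(R)$. Choose $R_n\to\infty$ so slowly that $B_n=\{v_n\le R_n\}$ satisfies $\nu_n(B_n)\to\theta$. Let $\nu_n'$ be the restriction of $\nu_n$ to $B_n$, and put $W_n'=W_n(B_n)$ and $W_n''=W_n(B_n^c)$. Define
$$\epsilon_n(L)=\int P\big(|k_x|I_{\{|k_x|>L\}}\big)\,\nu_n'(dx).$$
Lemma 5.1 gives $\limsup_n\epsilon_n(L)\le MR/L+\theta-\theta(R)$ for every integer $R$. Thus
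$$\lim_{L\to\infty}\limsup_n\epsilon_n(L)=0.\tag{5.11}$$
On the complement, (5.7) gives
$$\int_{B_n^c}\Pr\{|Y_n|\le L\}\,d\nu_n\to0\qquad\text{for every }L.\tag{5.12}$$

It follows that $W_n''+\mathbb G_n(\ell_n)$ has only normal limits whenever the functions $\ell_n$ are uniformly bounded. To see this, adjoin to $B_n^c$ a point $x^*$ of unit mass with $K_n(x^*,\cdot)=\ell_n$. Take $g_n(x^*)$ so negative that $e_n(x^*)>L\nu_n(x^*)$ always. This point contributes $\mathbb G_n(\ell_n)$ to the centered norm and nothing to $\delta_n(L)$. Now apply Theorem 2.1 and (5.12).

*Step* 2: *Reduction to cell counts.* The next lemma uses the energy increment argument of the weak regularity lemma of Frieze and Kannan (1999).

LEMMA 5.2. *For every $\eta>0$ there are partitions $\mathcal A_n$ of $\mathbb R^d$, with a bounded number of cells, that have the following property for large $n$. If $N$ is the vector of cell counts of the sample in any finite refinement of $\mathcal A_n$, then*
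$$E(W_n'-E[W_n'\mid N])^2\le6M\eta.$$

PROOF. By (5.11), there are constants $c_1,\dots,c_q\in[-L,L]$, not depending on $n$, and kernels $k^*$ with these values, such that $\int P|k_x-k_x^*|\,\nu_n'(dx)\le\eta$ for large $n$. For a measurable function $\tau$, let
$$d_\tau(z)=\int\Delta(\tau(x),k_x(z))\,\nu_n'(dx),$$
and define $d^*_\tau$ in the same way from $k^*$. With $I_{x,l}=I_{\{k_x^*=c_l\}}$,
$$d_\tau^*=\sum_l\int\Delta(\tau(x),c_l)\,I_{x,l}\,\nu_n'(dx).$$
Let $E_{\mathcal A}$ denote conditional expectation under $P$ given a partition $\mathcal A$, and put
$$\mathcal E(\mathcal A)=\sum_l\int P\big[(E_{\mathcal A}I_{x,l})^2\big]\,\nu_n'(dx)\le M.$$

Suppose that $P|d^*_\tau-E_{\mathcal A}d^*_\tau|>\eta$ for some $\tau$. Split each cell in two according to the sign of this difference, obtaining $\mathcal A'$. By the Cauchy-Schwarz inequality,
$$\eta<P|E_{\mathcal A'}d_\tau^*-E_{\mathcal A}d_\tau^*|\le L\sqrt{qM}\,\big(\mathcal E(\mathcal A')-\mathcal E(\mathcal A)\big)^{1/2}.$$
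Starting from the trivial partition, this process stops after at most $qL^2M^2/\eta^2$ steps. The final partition $\mathcal A_n$ satisfies $P|d_\tau-E_{\mathcal A_n}d_\tau|\le3\eta$ for every $\tau$. As $|d_\tau|\le M$, every refinement $\mathcal A$ satisfies
$$P\big[(d_\tau-E_{\mathcal A}d_\tau)^2\big]\le6M\eta\qquad\text{for every }\tau.$$

Given the cells to which they belong, the observations are independent. As a function of $X_i$ alone, $\sqrt n\,W_n'$ is a constant plus $d_\tau(X_i)$, where $\tau$ depends only on the other observations. The Efron-Stein inequality therefore bounds the expected conditional variance of $W_n'$ by $6M\eta$. By symmetry, its conditional mean depends only on $N$. ∎

For each $r\ge1$, apply the lemma with $6M\eta=r^{-2}$. Give each $z\in\mathbb R^d$ an $r$th label, which records its cell in that partition and the integer part of $rh_n(z)$. The label lies in a finite set $J_r$ not depending on $n$. The sequence of labels maps $P$ to a law $Q_n$ on the compact space $\mathcal Z=\prod_rJ_r$. We may assume that $Q_n\to Q$ weakly.

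An *$r$-cell* is a set on which the first $r$ labels are prescribed. We call it *null* if its $Q$-measure is zero. Let $\mathcal C_r$ be the finite dimensional space of functions of the first $r$ labels. These are also regarded as functions on $\mathbb R^d$. Let $\gamma_{n,r}$ be the vector of the $\mathbb G_n(I_A)$, with $A$ an $r$-cell, so that $\mathbb G_n(h)=\langle\gamma_{n,r},h\rangle$ for $h\in\mathcal C_r$. Then
$$\limsup_nE\big|W_n'-E[W_n'\mid\gamma_{n,r}]\big|\le1/r.\tag{5.13}$$

We may assume that $(W_n',W_n'',(\gamma_{n,r})_r)$ converges in law to $(W',W'',\gamma)$, where $\gamma=(\gamma_r)_r$. By Step 1, $(W'',\gamma)$ is jointly Gaussian. The map $\mathbb G(h)=\langle\gamma_r,h\rangle$, for $h\in\mathcal C_r$, extends to a centered Gaussian process on $L_2(Q)$ with covariance $Q(hh')-Qh\,Qh'$.

*Step* 3: *The residual is asymptotically independent of the counts.* Let $m_{n,r}(x)\in\mathcal C_r$ equal the conditional mean of $k_x$ on each non-null $r$-cell, and zero on the null ones. By (5.11), for fixed $r$ these vectors are uniformly integrable under $\nu_n'$. Put
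$$y_{n,r}(x)=Y_n(x)-\langle\gamma_{n,r},m_{n,r}(x)\rangle.$$
Up to a nonrandom term, this is $n^{-1/2}\sum_i(k_x-m_{n,r}(x))(X_i)$.

Generate the sample, up to order, from its counts $N_A$ and independent i.i.d. sequences with laws $P(\cdot\mid A)$. Obtain $y^*_{n,r}$ from the same sequences and an independent copy $N^*$ of $N$. It has the law of $y_{n,r}$ and is independent of $\gamma_{n,r}$. We claim that
$$\int E|y_{n,r}-y_{n,r}^*|\,d\nu_n'\to0.\tag{5.14}$$
A cell $A$ of probability $p$ contributes $|N_A-N_A^*|$ summands, and $E|N_A-N^*_A|\le\sqrt{2np}$. By (5.2), a null cell contributes at most $M\sqrt{2p}\to0$ to (5.14). In a non-null cell the summands are centered. Truncating $k_x$ at $L$ bounds its contribution by
$$ML(2n)^{1/4}n^{-1/2}+2\sqrt{2/p}\;\epsilon_n(L).$$
Here $p$ stays away from zero, so (5.11) proves the claim.

Consequently, with
$$\Psi_{n,r}(t)=\int E\Delta\big(y_{n,r}(x),\langle t,m_{n,r}(x)\rangle\big)\,\nu_n'(dx),$$
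we have
$$E\big|E[W_n'\mid\gamma_{n,r}]-\Psi_{n,r}(\gamma_{n,r})+E\Psi_{n,r}(\gamma_{n,r})\big|\to0.\tag{5.15}$$
By (5.2), $\Psi_{n,r}$ is $M$-Lipschitz in each coordinate.

*Step* 4: *Identification of $W'$.* Consider the image of $\nu_n'\otimes\Pr$ under
$$\big(Y_n(x),\ (m_{n,r}(x))_r,\ (\gamma_{n,r})_r\big),$$
with the first coordinate in $[-\infty,\infty]$. These measures are tight, so we may assume that they converge to a measure $\Pi$ of mass $\theta$. Denote its coordinates by $(Y,m,\gamma)$, with $m=(m_r)_r$. If $\theta=0$, then $W'=0$ by (5.1), and all the integrals in this step are zero. Otherwise we use probabilistic language for $\Pi/\theta$. Under this law, $m$ and $\gamma$ are independent, and $\gamma$ has the same law as before.

By (5.11), $\int P(|k_x|I_A)\,\nu_n'(dx)\to0$ for each null cell $A$. Hence, almost surely, $(m_r)$ is a martingale on $(\mathcal Z,Q)$.

This martingale is almost surely bounded in $L_2(Q)$. Indeed, by (5.11), replacing $k_x$ by $k_xI_{\{|k_x|\le\sqrt n\}}$ changes $m_{n,r}$ by $o(1)$ in $L_1(\nu_n')$. The truncated function has second moment at most $v_n(x)$. Thus $\Pi\{Qm_r^2>R+1\}\le\theta-\theta(R)$ for all $r$. Since $Qm_r^2$ increases with $r$, the assertion follows.

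So $m_r\to m_\infty$, in $L_2(Q)$ and a.e. $[Q]$. By (5.2) and Fatou's lemma,
$$\int|m_\infty(z)|\,d\Pi\le M\qquad\text{a.e. }[Q].$$

Let $y_r=Y-\mathbb G(m_r)$. By (5.14), $(y_r,m)$ is independent of $\gamma_r$, and therefore of $\gamma_s$ for $s\le r$. As $r\to\infty$, $y_r$ converges in probability to $a:=Y-\mathbb G(m_\infty)$. We conclude that
$$Y=a+\mathbb G(m_\infty),\qquad(a,m)\text{ independent of }\gamma.\tag{5.16}$$

Let $\pi$ be the image of $\Pi$ under $(a,m)$. As in (3.1), define the following function of $\gamma$:
$$V=\int\big\{\Delta(a,\mathbb G(m_\infty))-E\Delta(a,\mathbb G(m_\infty))\big\}\,d\pi.$$
Weak convergence and uniform integrability give
$$\Psi_{n,r}(t)\to\Psi_r(t):=\int\Delta(y_r,\langle t,m_r\rangle)\,d\Pi.$$
The convergence is locally uniform, by the Lipschitz bound. Hence (5.13) and (5.15) give
$$E|W'-\Psi_r(\gamma_r)+E\Psi_r(\gamma_r)|\le1/r.$$
On the other hand, $E[\mathbb G(m_\infty)\mid\gamma_r]=\langle\gamma_r,m_r\rangle$ for fixed $m$. So (5.10) and (5.16) show that $\Psi_r(\gamma_r)-E\Psi_r(\gamma_r)=E[V\mid\gamma_r]$, which converges to $V$. Therefore $W'=V$.

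*Step* 5: *Identification of $W''$.* Write $E[\sqrt n\,W_n''\mid X_1]=\ell_n(X_1)$. By A.1, $|\ell_n|\le2M$, and by symmetry $\operatorname{Cov}(W_n'',\mathbb G_n(h))=P(\ell_nh)$. In the limit,
$$|\operatorname{Cov}(W'',\mathbb G(h))|\le2M\,Q|h|\qquad\text{for }h\in\textstyle\bigcup_r\mathcal C_r.$$
This covariance therefore equals $Q(\ell h)$ for a bounded function $\ell$ with $Q\ell=0$. By joint normality, $W''=\mathbb G(\ell)+\tau Z$ for some $\tau\ge0$, with $Z$ independent of $\gamma$.

Enlarge $\mathcal Z$ by an independent symmetric sign $\varsigma$. Then $W''$ can be represented, jointly with $\gamma$, as $\mathbb G(\ell+\tau\varsigma)$. Adjoin to $\pi$ a unit atom with $a=+\infty$ and $m_\infty=\ell+\tau\varsigma$. Now $W'+W''$ is a single integral of the form (3.1), with kernel $m_\infty$.

Since $\Delta$ is positively homogeneous, the enlarged $\pi$ can be normalized to a probability. Every probability on a standard Borel space is an image of the Lebesgue measure on $[0,1]$. Pulling back both variables gives a Gaussian model for the law of $W'+W''$. In terms of the original $\pi$, this model is linear exactly when
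$$m_\infty\text{ is constant a.e. }[Q]\text{, for }\pi\text{-almost all }(a,m)\text{ with }|a|<\infty.\tag{5.17}$$

*Part* (ii). Subtracting its mean in $z$, we may assume $\int\Lambda(u,z)\,dz=0$. Let $a_n$ be $a$ clipped to $[-n^{1/4},n^{1/4}]$, and let $\{t\}$ denote the fractional part of $t$. With $H_n$ and $r_n$ as in Example 3, now on the whole line, put
$$\begin{aligned}K_n(x,z)={}&H_n(x,z)+n^{-1/8}r_n(x)I_{[0,1)}(x)\\&+I_{[1,2)}(x)\big[\Lambda(x-1,\{nz\})+n^{-1/2}a_n(x-1)\big].\end{aligned}$$

We first check universal consistency. The histogram is universally consistent, and the two terms that do not involve $z$ tend to zero in $L_1$. For any $f$, the density of $\{nX\}$ is $n^{-1}\sum_jf((j+t)/n)$. It tends to one in $L_1[0,1]$, as one sees by approximating $f$ with continuous functions of compact support. Thus the $\{nX_i\}$ can be coupled with i.i.d. uniform variables so that each pair differs with probability $o(1)$. The bound on $\Lambda$ and the law of large numbers in $L_1[0,1]$ give
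$$E\int_0^1\Big|\frac1n\sum_i\Lambda(u,\{nX_i\})\Big|\,du\to0.$$

Now take $g_n=f=I_{[0,1)}$, and let $P_n$ be the empirical measure. The error on $[0,1)$ equals
$$\sum_A\max\big(|P_n(A)-P(A)|,\ n^{-1/8}/q_n\big),$$
where $A$ runs over the cells in $[0,1)$. This is bounded, and by Bernstein's inequality it equals $n^{-1/8}$ outside an event of probability at most $2q_n\exp(-cn^{1/4})$, with $c>0$. So it contributes $o_P(1)$ to $W_n$.

The variables $\{nX_i\}$ are now exactly uniform. On $[1,2)$ we have $e_n(1+u)=a_n(u)+G_n(u)$, where $G_n(u)=n^{-1/2}\sum_i\Lambda(u,\{nX_i\})$. By the central limit theorem in Hilbert space, $G_n$ converges in law to $G$ in $L_2(U_R)$, with bounded second moments. The functionals $s\mapsto\int_{U_R}\Delta(a_n,s)\,du$ are 1-Lipschitz and converge pointwise to $\int_{U_R}\Delta(a,s)\,du$. Hence the centered integral over $U_R$ converges in law to the corresponding part of (3.1). By (5.1), the variance of the remainder tends to zero as $R\to\infty$, uniformly in $n$. ∎

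PROOF OF THEOREM 3.2. Consider a subsequence as constructed in the proof of Theorem 3.1(i). We have
$$\kappa_n(h)=\int E\big(|P(k_xh)|-|Y_n(x)|\big)_+\,\nu_n(dx).$$
Let $\tilde h_n\in\mathcal C_r$ satisfy $|\tilde h_n|\le1$ and $\tilde h_n\to h$. By (5.12), the contribution of $B_n^c$ to $\kappa_n(\tilde h_n)$ vanishes. Moreover, $P(k_x\tilde h_n)-Q(m_{n,r}(x)h)\to0$ in $L_1(\nu_n')$. Weak convergence, uniform integrability and (5.16) give
$$\kappa_n(\tilde h_n)\to\kappa(h):=\int E\big(|Q(m_\infty h)|-|a+\mathbb G(m_\infty)|\big)_+\,d\pi.\tag{5.18}$$

*Part* I: *Sufficiency.* Suppose that (5.17) fails. Since $\bigcup_r\mathcal C_r$ is dense in $L_2(Q)$ and has a countable basis, it contains an $h$ with $Qh=0$ and $|h|\le1/2$ such that
$$\pi\{|a|<\infty,\ Q(m_\infty h)\ne0\}>0.$$
On this set $\mathbb G(m_\infty)$ is a nondegenerate normal variable, so $\kappa(h)>0$. Taking $\tilde h_n=h-Q_nh$ in (5.18), we see that $\kappa_n$ does not tend to zero. Hence, if $\kappa_n\to0$, every model so obtained is linear, and every subsequential limit of $W_n$ is normal.

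*Part* II: *Necessity.* Suppose that $\kappa_n(h_n)\ge\varepsilon>0$ along a subsequence, with $|h_n|\le1$ and $Ph_n=0$. Use these $h_n$ in the construction. Fix $r>M/\varepsilon$, and let $\tilde h_n$ be the conditional expectation of $h_n$ given the first $r$ labels. By the choice of labels, $|h_n-\tilde h_n|\le1/r$ a.e. $[P]$. Thus $\kappa_n(\tilde h_n)\ge\varepsilon-M/r>0$.

Along a further subsequence, $\tilde h_n\to h$ with $Qh=0$, and (5.18) gives $\kappa(h)>0$. Under (5.17) the integrand in (5.18) would vanish, both for finite and for infinite $a$. So the model is not linear, and by Proposition 3.1 the limit law is not normal. ∎

PROOF OF COROLLARY 3.1. For symmetric kernels, Proposition 2.1 bounds $\alpha_n$ on $L_\infty(\mu)$ for large $n$. So in both cases the norms of $\alpha_n$ on some $L_p(\mu)$, $p>1$, are eventually bounded by a constant $C$.

Let $E_n=\{v_n\le R_n\}$ be the sets in the proof of Theorem 2.2. Since $\mu$ is finite and $\mu\ll P$, we have $\mu(E_n)\to0$. By (5.7), the contribution of $E_n^c$ to $\kappa_n(h)$ vanishes uniformly in $|h|\le1$. By Hölder's inequality, for every $t>0$ the contribution of $E_n$ is at most
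$$\int_{E_n}|\alpha_n(fh)|\,d\mu\le M\|(f-t)_+\|+Ct\,\mu(\mathbb R^d)^{1/p}\mu(E_n)^{1-1/p}.$$
Letting $n\to\infty$ and then $t\to\infty$ gives $\kappa_n\to0$, and Theorem 3.2 applies. ∎
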